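# Sharp bounds on estimation error for meta-learning in finite environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner uses data from earlier tasks to estimate the parameters of a novel one. Lucas et al. (2020) bounded its error in an environment of $J$ separated tasks with pairwise KL divergence at most $\alpha$, given $n$ samples from each of $M$ training tasks and $k$ samples from the novel task. We strengthen their theorem and give matching constructions. The main step shows that, once the novel samples are known, the first $k$ samples of all training tasks together add only $O(\log\log J)$ nats about the novel task. As a consequence, the meta-training term in their bound can be removed, up to a vanishing error, whenever $n\alpha\le(2-\eta)\log J$ for a fixed $\eta>0$. The constant 2 is optimal. We also determine the divergence at which the novel task can first be identified, as a function of $J,M,n,k$. Our formula has the exact leading constant in the few-shot regime.

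## 1 Introduction

In few-shot learning, the task of interest supplies few samples, while other tasks may supply many. It is natural to ask how far the second kind of data can replace the first.

Lucas, Ren, Kameni, Pitassi and Zemel (2020) answer this with a version of Fano's inequality. They draw training tasks and a novel task without replacement from a finite packing, and add up the information that the two datasets carry about the novel task. Their explicit bound values the meta-training set at $Mn/(J-1)$ novel samples. They leave open whether their bounds are tight, and suggest that the proof technique loses something when there are many training tasks.

We show that it does, and find the correct threshold. The loss arises because the two datasets are treated separately, although the novel dataset is exchangeable with the first $k$ samples of every training task. We exploit this by running the learner $J$ times on the same data, with each task in turn playing the novel role.

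Our contributions are the following:

- We prove a lower bound that contains the main theorem of Lucas et al. and can be of constant order where theirs is vacuous (Theorem 1). In explicit form, it replaces their effective sample size $k+Mn/(J-1)$ by $\max\{k,n/2\}$ and sharpens their bound for partially observed environments (Corollary 2).
- For $n\alpha$ below $2\log J$, we remove the meta-training term (Theorem 3) and find the exact limiting optimal error for fixed $n$ and $k$ (Theorem 4).
- We construct environments and learners that attain our threshold (Theorem 5 and Corollary 6).

## 2 Related work

The closest work is Lucas et al. (2020), whose sampling scheme and reduction to testing we use. Konobeev et al. (2021) obtain matching bounds for linear regression with a Gaussian task distribution. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove limits on adaptation in multitask classification. These works use other models of task-relatedness. We know of no earlier sharp bound for general KL packings.

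Sampling without replacement connects the problem to permutation mixtures. Han and Niles-Weed (2024) compare such mixtures with product measures using $\chi^2$ quantities, which a KL bound does not control. Shahi et al. (2018) study the recovery of an entire permutation of known distributions. Tandon et al. (2019) study the identification of noisy codewords when some are absent.

Our constructions are instances of planted matching. The role of the Bhattacharyya coefficient there was predicted by Semerjian et al. (2020) and established by Ding et al. (2021). Dai et al. (2023) treat the unbalanced Gaussian case. Our upper bounds adapt the union bound over alternating paths used in this literature (see also Moharrami et al., 2021). The converses for planted matching assume independent edge weights. Our lower bounds allow arbitrary distributions, and concern a single label whose dataset has a different size from the others.

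## 3 Novel task risk in a finite environment

Logarithms are natural, $D$ is KL divergence, and $x_+=\max\{x,0\}$. Appendix A lists the notation.

An environment is a set $\mathcal J=\{P_1,\dots,P_J\}\subset\mathcal P$ of $J\ge2$ distributions on a space $\mathcal Z$. Their parameters satisfy $\rho(\theta_i,\theta_j)\ge2\delta$ for $i\ne j$, where $\rho$ is a metric. The loss is $\psi(\rho(\cdot,\cdot))$, with $\psi\ge0$ non-decreasing.

Fix $n,k\ge1$ and $0\le M<J$. Let $\pi$ be a uniform ordering of $[J]$, and let $U=\pi_{M+1}$ index the novel task. Given $\pi$, the learner receives independent datasets
$$W_i\sim P_{\pi_i}^n\quad(i\le M),\qquad Z\sim P_U^k .$$
Write $W=(W_1,\dots,W_M)$.

**Minimax and average risk.** Let $R^*_{\mathcal P}$ be the minimax risk over all $(M+1)$-tuples of tasks in $\mathcal P$. Let $R^{\ne}$ be the minimax risk over tuples of distinct tasks in $\mathcal J$, and $\bar R$ the least average risk under $\pi$. Let $s^*$ be the largest probability of guessing $U$ from $(W,Z)$. An estimate at distance less than $\delta$ from $\theta_U$ identifies $U$, so
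$$R^*_{\mathcal P}\ \ge\ R^{\ne}\ \ge\ \bar R\ \ge\ \psi(\delta)(1-s^*). \tag{1}$$

The first risk has a degeneracy. An adversary may fix the training tasks independently of the novel task, which makes $W$ pure noise. Hence, allowing randomized estimators, $R^*_{\mathcal P}$ equals the single-task minimax risk. Konobeev et al. (2021) discuss this weakness of worst-case bounds. Training data can lower $R^{\ne}$ and $\bar R$, and the proof of Lucas et al. bounds these too, through $s^*$. We therefore state our results for $s^*$. By (1), each upper bound on $s^*$ bounds all three risks from below.

**The earlier bounds.** Theorem 1 of Lucas et al. and its two corollaries are obtained by inserting the following into (1):
$$s^*\le\frac{I(U;W)+I(U;Z)+\log2}{\log J}, \tag{2}$$
$$s^*\le\frac{\big(k+\frac{Mn}{J-1}\big)\alpha+\log2}{\log J},\qquad 1-s^*\ge\frac{\log(J-M)-k\alpha-\log 2}{\log J}. \tag{3}$$
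The bounds in (3) assume $D(P_i\|P_j)\le\alpha$ for all $i,j$.

## 4 Information theoretic lower bounds on novel task risk

We begin with the general theorem and then make it explicit in $J,M,n,k,\alpha$. Proofs are in Appendix B. Write
$$D_{1/2}(P,Q)=-2\log\int\sqrt{dP\,dQ},\qquad \Delta=2\log(3+3\log J).$$

**Theorem 1 (Novel task lower bound).** *Let $Q$ be any distribution dominating $P_1,\dots,P_J$, and let $\bar\tau=\frac1J\sum_jD_{1/2}(P_j,Q)$. Then*
$$I(U;W\mid Z)\ \le\ \Gamma:=\min\big\{I(U;W),\ (n-k)_+\bar\tau+\Delta\big\},$$
*and, for every $\lambda\in(0,1]$,*
$$s^*\le\frac{I(U;Z)+\lambda\Gamma+\log2}{\lambda\log J+(1-\lambda)\log(J-M)}.$$

Taking $\lambda=1$ and the first term of the minimum recovers (2). When $n\le k$, the bound by $\Delta$ also follows from subadditivity of entropy. The main work is in the case $n>k$.

The gain does not come merely from estimating $I(U;W)$ better. Take $n=k=1$ and $M=J-1$, and split the tasks into $\sqrt J$ equal groups. Let a sample reveal the group, together with one coin flip of task-specific bias. Both informations in (2) are then at least $\frac12\log J$, so (2) is vacuous. Theorem 1 gives $s^*\le\frac12+o(1)$.

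For the explicit form, define
$$\bar k=\max\{k,n/2\},\qquad \lambda_*=\frac{k}{\max\{k,n-k\}},\qquad \Lambda=\lambda_*\log J+(1-\lambda_*)\log(J-M).$$

**Corollary 2.** *If $J^{-2}\sum_{i,j}D(P_i\|P_j)\le\alpha$, then*
$$s^*\le\min\left\{\frac{\bar k\alpha+\log2}{\log J},\ \frac{k\alpha+\log2}{\Lambda}\right\}+\frac{\Delta}{\log J}.$$

**An example with meta linear regression.** The improvement can change the rate. Let $y=\mathbf x^\top\theta_j+\mathcal N(0,\sigma^2)$ with $\mathbf x\sim\mathcal N(0,I_d)$, under squared loss. Take $J=2^d$ parameters that are $2\delta$-separated in the ball of radius $4\delta$. Their pairwise divergences lie between $2\delta^2/\sigma^2$ and $32\delta^2/\sigma^2$.

Suppose $\log(J-M)\asymp\sqrt d$ and $n\ge dk$. For every $\delta$, the lower bounds on $\bar R$ from (3) are $O(\sigma^2/k)$. With $32k\delta^2/\sigma^2=\frac12\log(J-M)$, Corollary 2 gives $\bar R=\Omega(\sigma^2\sqrt d/k)$.

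### 4.1 Comparison to i.i.d. learners

Without training tasks, Fano's inequality gives $s^*\le(k\alpha+\log2)/\log J$. Essentially the same bound holds in their presence, until $n\alpha$ reaches $2\log J$. For $n<k$ this is already in Corollary 2.

**Theorem 3 (Removing the meta-training term).** *Suppose $n\ge k$, $D(P_i\|P_j)\le\alpha$ for all $i,j$, and $n\alpha<2\log J$. Then, for every $M$,*
$$s^*\le\frac{k\alpha}{\log J}+\frac{\Delta}{\log J-n\alpha/2}.$$

In this range the best possible bound can be identified exactly. Let
$$u_k(x)=\sup\big\{\mathbb P(\xi_1+\dots+\xi_k\ge1):\ \xi_i\ge0\text{ i.i.d.},\ \mathbb E\xi_i\le x\big\}.$$
This quantity goes back to Hoeffding and Shrikhande (1955); see Łuczak et al. (2016) and Chi et al. (2026). We need only its definition. Markov's inequality gives $u_k(x)\le kx$.

**Theorem 4 (Exact limit).** *Fix $n\ge k$ and $0<x<2/n$. Let $J\to\infty$, with $M<J$ arbitrary. The supremum of $s^*$ over environments with all pairwise divergences at most $x\log J$ converges to $u_k(x)$.*

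The limit does not depend on $M$. In this range, the best general lower bound is the same whether the learner sees none of the other tasks or all of them.

## 5 Analysis of a planted model of meta-learning

Corollary 2 rules out reliable identification when $\alpha$ is appreciably smaller than
$$\alpha^*=\max\left\{\frac{\log J}{\bar k},\ \frac{\Lambda}{k}\right\}. \tag{4}$$
We now show that this value is attained.

In the *planted model*, a sample from $P_j$ has $J$ independent coordinates. Coordinate $j$ has law $\mu_1$, and the others have law $\mu_0$. The *binary model* takes $\mu_0=\mathrm{Ber}(e^{-p})$ and $\mu_1=\mathrm{Ber}(1-e^{-q})$, with $p,q>\log2$. In this model, for $i\neq j$,
$$D(P_i\|P_j)=(1-e^{-p}-e^{-q})\log\big[(e^p-1)(e^q-1)\big]\le p+q. \tag{5}$$

The learner works in two stages. It first matches training datasets to tasks, leaving weakly supported pairs unmatched. It then uses $Z$ to choose among the unmatched tasks.

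### 5.1 Minimax upper bounds

**Theorem 5 (Upper bounds).** *The following error bounds hold uniformly over tuples of distinct tasks.*

*(a) For all $J,M,n,k$ and $\varepsilon\in(0,1)$, there is a binary model with pairwise divergences at most*
$$\alpha^*+4\log\frac{18+\alpha^*}{\varepsilon}$$
*in which the novel task can be identified with error probability at most $\varepsilon$.*

*(b) Fix $\eta>0$. Let $\alpha=2(1+\eta)\alpha^*$, $\mu_0=\mathcal N(0,1)$ and $\mu_1=\mathcal N(\sqrt\alpha,1)$, so that the pairwise divergences equal $\alpha$. The novel task can be identified with error probability tending to zero as $k\alpha^*\to\infty$.*

The proof is in Appendix C. For the zero-one loss, $\bar R=1-s^*$, and Theorem 5 bounds $R^{\ne}$ from above.

### 5.2 Asymptotic behavior of the threshold

Let $\alpha_\varepsilon$ be the infimum of those $\alpha$ for which some environment of $J$ tasks, with pairwise divergences at most $\alpha$, has $s^*\ge1-\varepsilon$. Rearranging Corollary 2 and applying Theorem 5(a) gives the following.

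**Corollary 6 (Sharp threshold).** *For all $J,M,n,k$ and $\varepsilon\in(0,1)$,*
$$\Big(1-\varepsilon-\frac\Delta{\log J}\Big)\alpha^*-\frac{\log2}{k}\ \le\ \alpha_\varepsilon\ \le\ \alpha^*+4\log\frac{18+\alpha^*}{\varepsilon}.$$

Thus $\alpha_\varepsilon/\alpha^*\to1$ if $\alpha^*\to\infty$ and then $\varepsilon\to0$. This is the few-shot regime, and it includes every fixed $n,k$ with $J\to\infty$ and $M$ arbitrary. Under the weaker condition $k\alpha^*\to\infty$, Theorem 5(b) shows that (4) is correct within a factor of two.

The table gives limiting thresholds for $k\alpha/\log J$, with $n,k$ fixed.

| $M$ | $n$ | (3) becomes vacuous at | Exact threshold |
|---|---|---|---|
| $J-1$ | $k$ | $1/2$ | $1$ |
| $J-1$ | $2k$ | $1/3$ | $1$ |
| $J-1$ | $10k$ | $1/11$ | $1/5$ |
| $J-\sqrt J$ | $3k$ | $1/2$ | $3/4$ |

For $n\le2k$, the threshold is the single-task value $\log J/k$, whatever $M$ is. For $n>2k$ and $M=J-1$, it is $2\log J/n$. Just above that value, $s^*$ can tend to one while $k\alpha/\log J$ stays below one. The constant 2 in Theorems 3 and 4 therefore cannot be increased.

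## 6 Conclusion

We strengthened the Fano bound for meta-learning and found the threshold for identifying a novel task in a KL packing. In the few-shot regime, training tasks lower this threshold only when each has more than twice as many samples as the novel task and they cover all but a polynomially small fraction of the environment.

Two questions remain open. We have not closed the factor of two when $\alpha^*$ stays bounded. We have also not found the exact limiting error for $2\log J/n<\alpha<\alpha^*$.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $J,\ M$ | Number of tasks in the environment, and of training tasks |
| $n,\ k$ | Samples per training task, and from the novel task |
| $U,\ W,\ Z$ | Novel task index, meta-training set, novel samples |
| $s^*$ | Optimal probability of identifying $U$ |
| $\tau_j,\ \bar\tau$ | $D_{1/2}(P_j,Q)$, and its average over $j$ |
| $\Delta$ | $2\log(3+3\log J)$ |
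| $\bar k,\ \lambda_*,\ \Lambda$ | Defined before Corollary 2 |
| $\alpha^*$ | The threshold (4) |

## Appendix B: Lower bound proofs

We use four standard facts.

**(F1)** *Fano's inequality* (Cover and Thomas, 2006). If $U$ is uniform on $N$ values and is guessed from $X$ with success probability $s$, then $s\log N\le I(U;X)+\log2$.

**(F2)** By Jensen's inequality, $D_{1/2}(P,Q)\le\min\{D(P\|Q),D(Q\|P)\}$.

**(F3)** For a mixture $Q=\sum_i\omega_iP_i$ and any distribution $R$,
$$\sum_i\omega_iD(P_i\|R)=\sum_i\omega_iD(P_i\|Q)+D(Q\|R).$$

**(F4)** *Capacity-achieving mixture* (Kemperman, 1974). For finitely many distributions, there is a mixture $Q=\sum_i\omega_iP_i$ with $D(P_j\|Q)\le\sum_i\omega_iD(P_i\|Q)$ for every $j$.

### B.1 A leave-one-out moment bound

In this subsection $M=J-1$ and $n\ge k$. Draw independent datasets $X_j=(Z_j,Y_j)\sim P_j^n$, where $Z_j$ holds the first $k$ samples. Let $X_{-j}$ be the list of all datasets other than $X_j$.

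A *rule* assigns to the data a probability vector $f(\cdot\mid W,Z)$ on $[J]$, and is invariant under reordering the training datasets. The posterior of $U$ is a rule. So is the point mass at the smallest posterior maximizer, which attains $s^*$. Given a rule, put
$$F_j=f(j\mid X_{-j},Z_j).$$
By invariance, $(F_j,Z_j)$ has the law of $(f(j\mid W,Z),Z)$ given $U=j$.

**Lemma 7.** *Let the distributions $Q$ and $G$ dominate every $P_j$ and every $P_j^k$, respectively. Put*
$$A_j=\log\frac{dP_j^k}{dG}(Z_j),\qquad v_j=\mathbb E\Big[\sqrt{JF_j}\;e^{-(A_j+(n-k)\tau_j)/2}\Big].$$
*For every rule, $\frac1J\sum_jv_j\le2+3\log J$.*

*Proof.* Let
$$B_j=\log\frac{dP_j^{n-k}}{dQ^{n-k}}(Y_j),\qquad V_j=\sqrt{JF_j}\,e^{-(A_j+B_j)/2},$$
with $B_j=0$ if $n=k$. The samples $Y_j$ are independent of $(F_j,A_j)$, and $\mathbb Ee^{-B_j/2}=e^{-(n-k)\tau_j/2}$. Hence $\mathbb EV_j=v_j$.

Fix $T\subset[J]$ of size $m$. Let $\mathbb E'$ denote expectation when each $X_j$ with $j\in T$ is drawn from $G\otimes Q^{n-k}$ instead. Changing measure gives
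$$\mathbb E\prod_{j\in T}V_j^2\le J^m\,\mathbb E'\prod_{j\in T}f(j\mid X_{-j},Z_j).$$
Under $\mathbb E'$, the datasets indexed by $T$ are exchangeable. Since the rule is invariant, the quantity
$$\mathbb E'\prod_{j\in T}f(j\mid X_{-\sigma(j)},Z_{\sigma(j)})$$
is the same for all $m!$ permutations $\sigma$ of $T$. Pointwise, the sum of these products over $\sigma$ is at most $\prod_{i\in T}\sum_{j\in[J]}f(j\mid X_{-i},Z_i)=1$. Therefore
$$\mathbb E\prod_{j\in T}V_j^2\le\frac{J^m}{m!}. \tag{6}$$

For $y>0$, let $N_y=\#\{j:V_j\ge y\}$. Then $2^{N_y}$ counts the sets $T$ on which every $V_j\ge y$. By (6) and Markov's inequality,
$$\mathbb E\,2^{N_y}\le\sum_{m=0}^J\binom Jm\frac{(J/y^2)^m}{m!}\le\sum_{m\ge0}\left(\frac{(J/y)^m}{m!}\right)^2\le e^{2J/y}.$$
Jensen's inequality gives $\mathbb EN_y/J\le2/(y\log2)\le3/y$. We also have $N_y/J\le1$, and (6) with $m=1$ gives $\mathbb EN_y/J\le J/y^2$. Thus
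$$\frac1J\sum_j\mathbb EV_j=\int_0^\infty\frac{\mathbb EN_y}{J}\,dy\le1+\int_1^J\frac3y\,dy+\int_J^\infty\frac J{y^2}\,dy=2+3\log J.\qquad\square$$

### B.2 Proof of Theorem 1

Given $U$, the datasets $W$ and $Z$ are independent. Hence $I(U;W\mid Z)\le I(U;W)$.

Adding training tasks or training samples cannot decrease $I(U;W\mid Z)$. For the second term in $\Gamma$, we may therefore assume $M=J-1$ and $n\ge k$. Apply Lemma 7 with $f$ the posterior and $G$ the law of $Z$. Then
$$\frac1J\sum_j\mathbb E\log(JF_j)=I(U;W,Z),\qquad\frac1J\sum_j\mathbb EA_j=I(U;Z).$$
Jensen's inequality, applied over both $j$ and the data, gives
$$I(U;W\mid Z)-(n-k)\bar\tau\le2\log\Big(\frac1J\sum_jv_j\Big)\le\Delta.$$

Return to the original $M$ and $n$. By (F1) and the chain rule,
$$s^*\log J\le I(U;Z)+\Gamma+\log2. \tag{7}$$
Given $\pi_{1:M}$, the index $U$ is uniform on $J-M$ values and $W$ is independent of $(U,Z)$. Moreover,
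$$I(U;Z\mid\pi_{1:M})\le I(U,\pi_{1:M};Z)=I(U;Z).$$
Applying (F1) conditionally on $\pi_{1:M}$ and averaging gives
$$s^*\log(J-M)\le I(U;Z)+\log2. \tag{8}$$
Add $\lambda$ times (7) to $1-\lambda$ times (8). $\square$

### B.3 Proof of Corollary 2

Take $Q=\frac1J\sum_jP_j$, and set
$$I_1=\frac1J\sum_jD(P_j\|Q),\qquad L_1=\frac1J\sum_jD(Q\|P_j).$$
These are the mutual information and the lautum information (Palomar and Verdú, 2008) of one sample.

Averaging (F3) over $R=P_j$ gives $I_1+L_1\le\alpha$. Applying (F3) to the laws $P_j^k$ with $R=Q^k$ gives $I(U;Z)\le kI_1$. By (F2), $\bar\tau\le\min\{I_1,L_1\}$.

Since $(n-k)_+\le(\bar k-k)+\bar k$,
$$I(U;Z)+(n-k)_+\bar\tau\le kI_1+(\bar k-k)I_1+\bar kL_1\le\bar k\alpha.$$
Theorem 1 with $\lambda=1$ gives the first bound.

Since $\lambda_*(n-k)_+\le k$,
$$I(U;Z)+\lambda_*(n-k)_+\bar\tau\le kI_1+kL_1\le k\alpha.$$
Theorem 1 with $\lambda=\lambda_*$ gives the second bound, because $\lambda_*\Delta/\Lambda\le\Delta/\log J$. $\square$

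### B.4 Proof of Theorem 3

We may assume $M=J-1$. Take $Q$ from (F4). By (F3) with $R=P_j$,
$$D(P_j\|Q)+D(Q\|P_j)\le\alpha\quad\text{for every }j.$$
Put $c_j=\log J-n\tau_j$. By (F2), $\tau_j\le\alpha/2$, so $c_j\ge\log J-n\alpha/2>0$. Using (F2) again, and then $n\alpha<2\log J$,
$$D(P_j\|Q)-\tau_j\le\alpha-2\tau_j\le\frac{\alpha c_j}{\log J}. \tag{9}$$

Apply Lemma 7 with $G=Q^k$ and the optimal deterministic rule. Then $F_j\in\{0,1\}$ and $s^*=\frac1J\sum_j\mathbb EF_j$. With $A_j'=A_j-k\tau_j$, we have
$$v_j=\mathbb E\big[F_je^{(c_j-A_j')/2}\big],\qquad\mathbb Ee^{-A_j'/2}=1. \tag{10}$$
It follows that $\mathbb Ee^{(F_jc_j-A_j')/2}\le1+v_j$. Jensen's inequality and (9) give
$$c_j\,\mathbb EF_j\le\mathbb EA_j'+2\log(1+v_j)\le\frac{k\alpha c_j}{\log J}+2\log(1+v_j).$$
Divide by $c_j$ and average over $j$. By concavity and Lemma 7, the average of $2\log(1+v_j)$ is at most $\Delta$. $\square$

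### B.5 Proof of Theorem 4

The function $u_k$ is non-decreasing. Independently replacing each $\xi_i$ by zero with probability $1-c$ shows that $u_k(cx)\ge c^ku_k(x)$ for $0<c<1$. Hence $u_k$ is continuous on $(0,\infty)$.

*Converse.* Keep the notation of B.4, with $\alpha=x\log J$, and let $h=\sqrt{\log J}$. By (10),
$$\mathbb EF_j\le\mathbb P(A_j'\ge c_j-h)+v_je^{-h/2}.$$
By Lemma 7, the last term averages to $o(1)$.

The variable $A_j'$ is a sum of $k$ independent copies of $\zeta=\log\frac{dP_j}{dQ}-\tau_j$ under $P_j$. We have $\mathbb Ee^{-\zeta/2}=1$, and $\mathbb E\zeta\le xc_j$ by (9). Since $(-\zeta)_+\le e^{-\zeta/2}$, it follows that $\mathbb E\zeta_+\le xc_j+1$.

Now $c_j\ge(1-nx/2)\log J$. So $\zeta_+/(c_j-h)$ has mean at most $x+o(1)$, uniformly over $j$ and over environments. Therefore
$$s^*\le u_k(x+o(1))+o(1)=u_k(x)+o(1).$$

*Construction.* Fix $x'<x$ and a law for $\xi\ge0$ with mean at most $x'$. Let $\beta=1/\log J$. A sample consists of a fresh copy of $\xi$ and a draw from the binary model with $e^{-q}=\beta$ and $e^{-p}=\beta J^{-\xi}$. By (5), for large $J$ the pairwise divergences are at most $x'\log J+2\log\log J\le x\log J$.

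Ignore $W$, and output a coordinate that equals one in all $k$ novel samples, if there is one. The true coordinate fails this test with probability at most $k\beta$. When $\sum_i\xi_i\ge1$, the probability that some other coordinate passes is at most $\beta^k$. Thus
$$s^*\ge\mathbb P(\xi_1+\dots+\xi_k\ge1)-o(1).$$
Take the supremum over the law of $\xi$, and let $x'\uparrow x$. $\square$

## Appendix C: Upper bound proofs

Throughout, fix a tuple of distinct tasks in the planted model.

### C.1 A shortlist from the training data

**Lemma 8.** *Let $g\ge0$ be a function of $n$ coordinate values, and set*
$$a=\mathbb E_{\mu_0^n}\big[e^g\mathbf 1\{g>0\}\big],\qquad b=\mathbb E_{\mu_1^n}\big[e^{-g}\big].$$
*If $Mab\le\frac12$, a list $\mathcal L\subset[J]$ can be computed from $W$ such that*
$$\mathbb P(U\notin\mathcal L)\le2Mab,\qquad\mathbb E|\mathcal L|\le J-M+2Mb.$$

*Proof.* Form the complete bipartite graph between the $M$ training datasets and the $J$ tasks. The weight of edge $(i,j)$ is $g$ applied to the $j$th coordinates of $W_i$. These weights are independent. Call the edges $(i,\pi_i)$ *true* and the others *false*.

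Take a maximum-weight matching and delete its edges of weight zero. Call the result $\widehat{\mathcal M}$, and let $\mathcal L$ be the set of tasks it leaves uncovered.

The symmetric difference of $\widehat{\mathcal M}$ and the true matching consists of alternating paths and cycles. In each component, every false edge has positive weight. The false edges also weigh at least as much in total as the true edges, since otherwise flipping the component would improve $\widehat{\mathcal M}$. By Markov's inequality, a fixed path with $r$ false and $r'$ true edges has both properties with probability at most $a^rb^{r'}$.

If $U\notin\mathcal L$, some component is a path that starts at $U$ with a false edge. Every dataset has a true edge, so this path has $r$ edges of each kind for some $r\ge1$. It is determined by its sequence of $r$ datasets. Hence
$$\mathbb P(U\notin\mathcal L)\le\sum_{r\ge1}(Mab)^r\le2Mab.$$

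Next, $|\mathcal L|=J-M+(M-|\widehat{\mathcal M}|)$. The last term is at most the number of components with more true than false edges. Such a component is a path with $r$ true and $r-1$ false edges, again determined by its sequence of datasets. The expected number of these is at most $\sum_{r\ge1}M^rb^ra^{r-1}\le2Mb$. $\square$

### C.2 Proof of Theorem 5(a)

If $n\le2k$, put $H=\log J$ and $q_0=0$. If $n>2k$, put
$$H=\max\Big\{\log(J-M),\ \frac kn\log J\Big\},\qquad q_0=\frac{\log J-H}{n-k}.$$
In both cases put $p_0=H/k$. Then $p_0+q_0=\alpha^*$. This is immediate for $n\le 2k$. For $n>2k$, it follows from
$$k(p_0+q_0)=\lambda_*\log J+(1-\lambda_*)H=\max\Big\{\Lambda,\ \frac{2k}n\log J\Big\}.$$

Let $t=2\log((18+\alpha^*)/\varepsilon)>5$. Use the binary model with $p=p_0+t$ and $q=q_0+t$. By (5), its divergences are at most $\alpha^*+2t$, as required.

*First stage.* We construct a list with
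$$\mathbb P(U\notin\mathcal L)\le8e^{-t},\qquad\mathbb E|\mathcal L|\le3e^H. \tag{11}$$
For $n\le2k$, take $\mathcal L=[J]$.

For $n>2k$, we have $p_0\ge(\log J)/n\ge q_0$, so $p\ge q$. Apply Lemma 8 with $g=q(C-k)_+$, where $C$ is the number of ones among the $n$ values. Then
$$a\le\sum_{c>k}\binom nce^{-pc+q(c-k)}\le2^ne^{-kp},\qquad b\le e^{qk}\,\mathbb E_{\mu_1^n}e^{-qC}\le2^ne^{-(n-k)q}.$$
Since $kp_0+(n-k)q_0=\log J$ and $n-k>n/2$,
$$Mab\le(4e^{-t})^n\le4e^{-t}<\tfrac12,\qquad Mb\le e^H2^ne^{-(n-k)t}\le e^H.$$
Together with $J-M\le e^H$, this gives (11).

*Second stage.* Output a member of $\mathcal L$ whose coordinate has the most ones in $Z$, or any task if $\mathcal L$ is empty. Let $\gamma=1/(2+\alpha^*)$. By Markov's inequality, coordinate $U$ has more than $\gamma k$ zeros with probability at most $e^{-q}/\gamma\le(2+\alpha^*)e^{-t}$.

Any other coordinate has at least $(1-\gamma)k$ ones with probability at most $2^ke^{-(1-\gamma)kp}$. The list is independent of $Z$, and we have $\gamma p_0\le1$ and $\gamma\le\frac12$. So the probability that some wrong member of the list has this many ones is at most
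$$3e^{kp_0}\,2^ke^{-(1-\gamma)k(p_0+t)}\le3\big(2e^{1-t/2}\big)^k\le6e^{1-t/2}.$$
The total error probability is at most
$$(10+\alpha^*)e^{-t}+6e^{1-t/2}\le(18+\alpha^*)e^{-t/2}=\varepsilon.\qquad\square$$

### C.3 Proof of Theorem 5(b)

Write $K=k\alpha^*$. Then $\log(J-M)\le K\le\log J$, so $K\to\infty$ implies $J\to\infty$. We first find a list of expected size at most $2e^K$ that contains $U$ with probability tending to one.

If $n\le2k$, then $K=\log J$, and we take $\mathcal L=[J]$.

If $n>2k$, then $n\alpha/4\ge(1+\eta)\log J$. Let $\ell=\log(d\mu_1^n/d\mu_0^n)$, for which
$$\mathbb E_{\mu_0^n}e^{\ell/2}=\mathbb E_{\mu_1^n}e^{-\ell/2}=e^{-n\alpha/8}.$$
Apply Lemma 8 with $g=(\ell/2+\log(2J))_+$. Then $a\le2Je^{-n\alpha/8}$ and $b\le e^{-n\alpha/8}/(2J)$. Hence $Mab\le J^{-\eta}$ and $2Mb\le1$, which gives the required list.

Output the member of the list whose coordinate has the largest log-likelihood ratio on $Z$. For coordinate $U$, this statistic is Gaussian with mean $(1+\eta)K$ and variance $2(1+\eta)K$. It therefore exceeds $(1+\eta/2)K$ with probability tending to one. By Markov's inequality, any other coordinate reaches that level with probability at most $e^{-(1+\eta/2)K}$. The probability that some wrong member of the list does so is at most $2e^{-\eta K/2}$, which tends to zero. $\square$
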